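# A short proof of Fisher consistency for vertex discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) labels classes by the vertices of a regular simplex and scores predictions by $\varepsilon$-insensitive loss. The Fisher consistency theorem of Wu and Lange makes three assertions about an optimal prediction. Its closest vertex is a most probable class, it avoids the interiors of the insensitive balls, and its closest vertex is unique when the class probabilities are distinct. We derive all three from one inequality, obtained by moving the prediction parallel to an edge of the simplex. The proof needs only the derivative of a distance and the Pythagorean theorem. It also identifies the degenerate distributions, supported on at most two classes, for which the published statement needs correction.

## 1. Introduction

Most classifiers are trained on a convenient substitute for misclassification error. Fisher consistency asks whether minimizing the substitute at the population level still selects the most probable class. In vertex discriminant analysis [Lange and Wu (2008)], the substitute is the distance from a prediction to a ball around its class vertex. The loss vanishes inside the ball and has a kink along the boundary, and a consistency proof must cope with both features.

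The consistency theorem for this loss is Proposition 1 of Wu and Lange (2010a). The only earlier proof we know is in their supplement [Wu and Lange (2010b)]. It reduces the problem to a conditional risk, as we do, and starts with a separate analysis of two classes over five intervals. We had access only to that opening portion, so we cannot compare the multicategory arguments step by step. Cabannes et al. (2022) prove consistency of ordinary Euclidean distance, for which there are no balls.

A familiar route to such results is to exchange the roles of two classes and compare risks [Zhang (2004)]. In VDA this amounts to a reflection. A reflection cannot detect ties, since it fixes the tied points, and it does not exclude the interior of the winning ball. We instead perturb the prediction along the difference of two vertices. This direction is orthogonal to all other vertices, a fact used in the consistency theory of angle-based classifiers [Zhang and Liu (2014)]. Our observation is that the same perturbation also controls all of the distances, and thereby settles order, ties, and location together.

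The resulting proof has three advantages: (a) one inequality yields all three assertions, for any number of classes; (b) it uses no reflection, subdifferential calculus, preliminary localization of the minimizer, or even convexity; and (c) it covers every radius up to the one in the original theorem and carries over to the smoothed loss used in computation.

Section 2 fixes notation and presents the degenerate examples. Section 3 states the results, and Section 4 discusses them. The complete proofs appear in the supplement at the end of the paper.

## 2. Vertex discriminant analysis

### 2.1. Vertices and $\varepsilon$-insensitive loss

The $k\ge2$ classes are represented by unit vectors $v_1,\ldots,v_k\in\mathbb R^{k-1}$ with $v_i\cdot v_j=-1/(k-1)$ for $i\ne j$. Every edge of this simplex has length $2\rho$, where
$$
\rho=\tfrac12\sqrt{2k/(k-1)}.
$$
Fix $0<\varepsilon\le\rho$; the original theorem takes $\varepsilon=\rho$. Write $s_+=\max\{s,0\}$ and $\|w\|_\varepsilon=(\|w\|-\varepsilon)_+$, and let $B_j$ be the closed ball of radius $\varepsilon$ around $v_j$.

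Given a feature vector $x$, put $p_j=\Pr(Y=v_j\mid X=x)$. A prediction $z=f(x)$ has conditional risk
$$
h(z)=\mathrm E\bigl[\|Y-z\|_\varepsilon\mid X=x\bigr]=\sum_{j=1}^k p_j(d_j-\varepsilon)_+,
\qquad d_j=\|z-v_j\|.
$$
For $i\ne l$ the triangle inequality gives
$$
d_i+d_l\ge2\rho\ge2\varepsilon. \tag{2.1}
$$
Hence $B_i$ and $B_l$ meet only when $\varepsilon=\rho$, and then only at their *contact point* $(v_i+v_l)/2$. Every other vertex lies at distance $\sqrt3\rho$ from this point, the altitude of an equilateral triangle with side $2\rho$.

### 2.2. Two toy examples

In two situations the risk can be driven to 0, and its minimizers can be read off directly.

**Example 1.** If $p_l=1$, then the minimizers are exactly the points of $B_l$. Thus a minimizer can be interior to a ball. Apart from contact points, all of these minimizers are strictly closest to $v_l$.

**Example 2.** If $\varepsilon=\rho$ and exactly two probabilities are positive, then the only minimizer is the contact point of the two corresponding balls. It is equally close to both vertices. Thus the distinct probabilities $(0.9,0.1)$ for $k=2$, or $(0.6,0.4,0)$ for $k=3$, produce a tie.

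The published proposition does not exclude these examples, but any correct version must allow for them.

## 3. Fisher consistency of $\varepsilon$-insensitive loss

VDA assigns a prediction to its closest vertex. Fisher consistency therefore requires a vertex closest to a minimizer $f^*(x)$ of $h$ to have maximal probability. The two examples turn out to contain the only exceptions to the published statement.

**Proposition 1.** *Let $k\ge2$ and $0<\varepsilon\le\rho$. Suppose that $z=f^*(x)$ minimizes $h$ and that $v_l$ is any vertex closest to $z$.*

*(a) We have $p_l=\max_jp_j$, unless $z$ is the contact point of two balls whose classes have total probability 1.*

*(b) The point $z$ lies outside all of the balls or on the boundary of $B_l$, unless $p_l=1$.*

*(c) With the same exception as in (a), the closest vertex is unique whenever the most probable class is unique, and in particular whenever the $p_j$ are distinct.*

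When three or more classes have positive probability, no exception can occur, and the choice $\varepsilon=\rho$ gives the proposition of Wu and Lange exactly as published. For all other distributions at that radius, Examples 1 and 2 list every minimizer. If "closest" is read as "strictly closest," then (a) has no exception at all.

The geometry behind the proof is easy to picture. Move $z$ at unit speed in the direction leading from $v_l$ to a rival vertex $v_i$. The distance to $v_i$ falls at some rate $c>0$, the distance to $v_l$ rises at rate at most $c$, and no other distance rises to first order. When $z$ lies outside $B_i$, the move saves $cp_i$. It costs at most $cp_l$, and it costs nothing if $z$ is interior to $B_l$. At a minimizer the saving cannot exceed the cost.

The same move handles smooth losses.

**Proposition 2.** *Let $\phi$ be convex, nondecreasing, and differentiable on $[0,\infty)$. Suppose that $\phi$ vanishes near 0 and that $\phi'(\rho)>0$. If $z$ minimizes $\sum_jp_j\phi(d_j)$, then every vertex closest to $z$ has maximal probability.*

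## 4. Discussion

The ties in Section 2.2 arise because the balls touch. They matter most for $k=2$, where the radius $\varepsilon=\rho=1$ lets the constant prediction 0 achieve zero loss on all data. Proposition 1 shows that any smaller positive radius gives Fisher consistency for every distribution.

Smoothing is a second remedy. To accommodate Newton's method, Wu and Lange (2010a) round off the loss over an interval $[\varepsilon-\delta,\varepsilon+\delta]$ with $0<\delta<\varepsilon$. Their modified loss is convex and differentiable, vanishes up to $\varepsilon-\delta$, and has positive derivative beyond that point. By Proposition 2 it is Fisher consistent without exception, even at $\varepsilon=\rho$.

Like the original theorem, these conclusions concern unrestricted population minimizers. They do not address the effects of linear models or penalties.

## Supplement: Proofs of Propositions 1 and 2

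When $z$ moves with velocity $u$, a positive distance $d_j$ changes at the rate
$$
\dot d_j=u\cdot(z-v_j)/d_j .
$$
The forward derivative of $(d_j-\varepsilon)_+$ is $\dot d_j$, $(\dot d_j)_+$, or 0 according as $d_j$ is greater than, equal to, or less than $\varepsilon$. At a minimizer, the forward derivative $h'(z;u)$ is nonnegative for every $u$. Below, $I(\cdot)$ denotes an indicator.

**Lemma.** *Suppose that $z$ minimizes $h$. If $i\ne l$, $d_i\ge d_l$, and $d_i>\varepsilon$, then*
$$
p_i\le p_l\,I(d_l\ge\varepsilon).
$$

*Proof.* Take the unit vector $u=(v_i-v_l)/(2\rho)$. Because the vertices have equal norms, $d_i\ge d_l$ means that $u\cdot z\le0$. Also $u\cdot v_i>0$, and $u\cdot v_j=0$ for $j\ne i,l$. If $r$ is the distance from $z$ to the line through $v_i$ and $v_l$, then the Pythagorean theorem gives $\dot d_j^{\,2}=1-r^2/d_j^2$ for $j=i,l$. With $c=-\dot d_i$, it follows that
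$$
c>0,\qquad |\dot d_l|\le c,\qquad \dot d_j\le0\quad(j\ne i,l). \tag{S.1}
$$
Here we omit any index with $d_j=0$, since its loss vanishes near $z$. Summing the forward derivatives yields
$$
0\le h'(z;u)\le c\,\bigl[p_l\,I(d_l\ge\varepsilon)-p_i\bigr]. \qquad\square
$$

*Proof of Proposition 1.* (a) If $d_i>\varepsilon$ for every $i\ne l$, then the lemma gives $p_l=\max_jp_j$. Otherwise $d_l\le d_i\le\varepsilon$ for some $i\neq l$, so $z$ is the contact point $(v_i+v_l)/2$. In that case take $u=-z$. This vector is orthogonal to $v_i-v_l$, so $\dot d_i=\dot d_l=0$. Every other index $j$ has $d_j=\sqrt3\rho>\varepsilon$ and
$$
d_j\dot d_j=-\|z\|^2-\frac1{k-1}<0 .
$$
Hence $h'(z;u)\ge0$ forces $p_j=0$ for all $j\ne i,l$, which is the stated exception.

(b) If $d_l>\varepsilon$, then $z$ lies outside all of the balls. If $d_l=\varepsilon$, then it lies on the boundary of $B_l$. If $d_l<\varepsilon$, then (2.1) gives $d_i>\varepsilon$ for every $i\ne l$, and the lemma gives $p_i=0$. Thus $p_l=1$.

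(c) By (a), every closest vertex has maximal probability, and by assumption only one vertex does. $\square$

*Proof of Proposition 2.* Let $v_l$ be closest to $z$, and let $i\ne l$. Then $d_i\ge\rho$ by (2.1), so convexity gives $\phi'(d_i)>0$ and $\phi'(d_l)\le\phi'(d_i)$. The estimates (S.1) depend only on the inequality $d_i\ge d_l$. Differentiating the risk along the same direction therefore gives
$$
0\le c\,\bigl[p_l\phi'(d_l)-p_i\phi'(d_i)\bigr]\le c\,\phi'(d_i)\,(p_l-p_i),
$$
and $p_l\ge p_i$. $\square$
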